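\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\cp}{\stackrel{P}{\longrightarrow}}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\Box$}
\newtheorem{res}{Result}
\newtheorem{thm}{Theorem}

\begin{document}
\begin{center}
\large{A Short Proof of Weighted Bootstrap Consistency in AR(1) Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of the theorem of Bhattacharya (2012) that the Weighted Bootstrap is consistent for the least squares estimator in an AR(1) model. The known proofs fix the data and appeal to a central limit theorem for exchangeable arrays. We fix two independent copies of the weights instead, and compute one characteristic function from the autoregressive recursion. No central limit theorem or strong law is quoted, and exchangeability turns out to be unnecessary. We then carry the argument over to the least absolute deviations estimator and to heteroscedastic errors.
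\end{abstract}

\section{Weighted Bootstrap in the AR(1) model}

Consider the stationary process
\begin{equation}\label{ar}
X_t=\theta X_{t-1}+Z_t,\qquad Z_t \text{ iid }(0,\sigma^2),\quad \sigma>0,\quad EZ_t^4<\infty,\quad |\theta|<1 .
\end{equation}
Since $X_t=\sum_{j\ge0}\theta^jZ_{t-j}$, we have $EX_t^4<\infty$, and $Z_t$ is independent of $\A_{t-1}=\sigma(X_s:s\le t-1)$. The \textbf{least squares estimator} and its \textbf{Weighted Bootstrap} version are
\[
\hat\theta_n=\frac{\sum X_tX_{t-1}}{\sum X_{t-1}^2},\qquad
\hat\theta_n^*=\frac{\sum w_tX_tX_{t-1}}{\sum w_tX_{t-1}^2},
\]
where the real random weights $w_t=w_{nt}$, $1\le t\le n$, are independent of the process. Unless indicated otherwise, time indices in sums and maxima run from $2$ to $n$. A ratio with denominator zero may be given any fixed value. The letter $K$ denotes a constant which does not depend on $n$ or $t$ and may change from line to line.

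\subsection{The Bootstrap Central limit theorem}

Our aim is Theorem 1 of Bhattacharya (2012). Its proof there, like that of the related Theorem 3.2 of Chatterjee and Bose (2005), rests on Lemma 4.6 of Pr{\ae}stgaard and Wellner (1993), and hence on the permutation central limit theorem of H\'ajek (1961). This approach is due to Mason and Newton (1992). Bhattacharya also uses a martingale strong law and the asymptotic normality of $\hat\theta_n$. The proof below needs none of these. Its tools are Chebyshev's inequality, Slutsky's lemma and L\'evy's continuity theorem.

We combine two known ideas. The first is to condition on the weights. For means of iid data this was done by Arenal-Guti\'errez and Matr\'an (1996), who return to the law given the data through zero-one laws, and by Cs\"org\H{o}, Martsynyuk and Nasari (2012), who do not assume exchangeability. The second is the device of Hoeffding (1952), which identifies a conditional limit law from two replicates; see D\"umbgen and Del Conte-Zerial (2013) and, for the bootstrap, B\"ucher and Kojadinovic (2019). Together they reduce the theorem to the inequality in Result \ref{cf}, which we prove by telescoping in the manner of Lindeberg and L\'evy. For bounds of this kind for general martingales, see Dedecker, Merlev\`ede and Peligrad (2024) and Lemma 8 of Dedecker, Merlev\`ede, Peligrad and Sharma (2025).

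\medskip
Rescaling the data changes neither estimator, so take $\sigma=1$. Put
\[
v=EX_t^2=(1-\theta^2)^{-1},\qquad Y_t=X_t^2-v,\qquad \xi_t=X_{t-1}Z_t,\qquad S(b)=\sum b_t\xi_t .
\]
The moments $EY_t^2$ and $E|\xi_t|^3$ are bounded, and (\ref{ar}) gives
\begin{equation}\label{id}
E(\xi_t|\A_{t-1})=0,\quad E(\xi_t^2|\A_{t-1})=v+Y_{t-1},\quad E(Y_t|\A_{t-1})=\theta^2Y_{t-1}.
\end{equation}

\begin{res}\label{cf}
There is a constant $K$ such that, for all $n$ and all real numbers $b_2,\dots,b_n$,
\[
\Big|Ee^{iS(b)}-\exp\Big(-\frac v2\sum b_t^2\Big)\Big|\le K\max|b_t|\sum b_t^2 .
\]
\end{res}

\noindent\textbf{Proof} Let $\delta=\max|b_t|$, $M_1=1$ and $M_t=M_{t-1}e^{ib_t\xi_t}$.

\head{Step 1.} Since $|M_t-M_{t-1}|\le\delta|\xi_t|$, the last identity in (\ref{id}) gives
\[
|EM_tY_t|\le|EM_{t-1}Y_t|+\delta E|\xi_tY_t|\le\theta^2|EM_{t-1}Y_{t-1}|+K\delta .
\]
As $EM_1Y_1=0$, it follows that $|EM_tY_t|\le K\delta/(1-\theta^2)$ for every $t$.

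\head{Step 2.} Expand $e^{ib_t\xi_t}$ to second order. By the first two identities in (\ref{id}),
\[
EM_t=\big(1-\tfrac12vb_t^2\big)EM_{t-1}-\tfrac12b_t^2\,EM_{t-1}Y_{t-1}+r_t,\qquad |r_t|\le K|b_t|^3 .
\]
Step 1 and the bound $|e^{-y}-1+y|\le y^{3/2}$ for $y\ge0$ now yield
\[
\big|EM_t-e^{-vb_t^2/2}EM_{t-1}\big|\le K\delta b_t^2 .
\]
Iterate this over $t$. The factors $e^{-vb_t^2/2}$ are at most $1$, so the total error is at most $K\delta\sum b_t^2$. \done

\medskip
Write $P_B$ for probability given $X_1,\dots,X_n$. The symbols $P$, $E$, $o_P$ and $O_P$ refer to the joint law of the data and the weights. Let $\sigma_n^2=\mathrm{Var}(w_1)$ and $W_t=(w_t-1)/\sigma_n$. As in Bhattacharya (2012), each row of weights is exchangeable and satisfies:
\begin{description}
\item[A1.] $Ew_1=1$.
\item[A2.] $0<k<\sigma_n^2=o(n)$ for a constant $k$.
\item[A3.] $\mathrm{Cov}(w_1,w_2)=O(n^{-1})$.
\item[A4.] $n^{-1}\sum_{t=1}^nW_t^2\cp1$ and $\lim_{L\to\infty}\limsup_{n}E[W_1^2I(|W_1|>L)]=0$.
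\end{description}

\begin{thm}\label{main}
Assume (A1)--(A4), and let $T_n=\sqrt n\,\sigma_n^{-1}(\hat\theta_n^*-\hat\theta_n)$ and $G\sim N(0,1-\theta^2)$. Then $\sqrt n(\hat\theta_n-\theta)\cd G$, and
\[
\sup_{x\in\mathbb R}\big|P_B(T_n\le x)-P(G\le x)\big|\cp0 .
\]
\end{thm}

\noindent\textbf{Proof} Put $a_t=W_t/\sqrt n$. Let $a_t'$ and $T_n'$ be formed from an independent copy of the weights and the same data.

\head{Claim 1.} The weights satisfy
\begin{equation}\label{w}
\sum a_t^2\cp1,\qquad \max|a_t|\cp0,\qquad \sum_{s,t}|Ea_sa_t|\le K .
\end{equation}

The first two statements follow from (A4), because
\[
P\Big(\max_{1\le t\le n}|a_t|>\epsilon\Big)\le nP(|W_1|>\epsilon\sqrt n)\le\epsilon^{-2}E\big[W_1^2I(|W_1|>\epsilon\sqrt n)\big]\to0 .
\]
The double sum is at most $1+n|\mathrm{Cov}(w_1,w_2)|/k$, which is bounded by (A3).

\head{Claim 2.} $\sqrt n(\hat\theta_n-\theta)\cd G$ and $T_n=S(a)/v+o_P(1)$.

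\smallskip
Let $D_n=n^{-1}\sum X_{t-1}^2$. By (\ref{id}), $EY_sY_t=\theta^{2(t-s)}EY_s^2$ for $s\le t$, so $\mathrm{Var}(D_n)\le K/n$ and $D_n\cp v$. Result \ref{cf} with $b_t=u/\sqrt n$, $u\in\mathbb R$, gives $n^{-1/2}\sum\xi_t\cd N(0,v)$. Hence $\sqrt n(\hat\theta_n-\theta)=n^{-1/2}\sum\xi_t/D_n\cd G$.

Next let $R_n=\sum a_tX_{t-1}^2$. By independence and (\ref{w}),
\begin{equation}\label{R}
ER_n^2=\sum_{s,t}E(a_sa_t)\,E(X_{s-1}^2X_{t-1}^2)\le K .
\end{equation}
The normal equation $\sum X_{t-1}(X_t-\hat\theta_nX_{t-1})=0$ shows that
\[
T_n=\frac{\sqrt n}{\sigma_n}\,\frac{\sum(w_t-1)X_{t-1}(X_t-\hat\theta_nX_{t-1})}{\sum w_tX_{t-1}^2}
=\frac{S(a)-(\hat\theta_n-\theta)R_n}{D_n+\sigma_nn^{-1/2}R_n}
\]
whenever the denominator is nonzero. By (\ref{R}) and (A2), the last numerator is $S(a)+o_P(1)$ and the last denominator is $v+o_P(1)$. Since $ES(a)^2=n^{-1}\sum E\xi_t^2\le K$, the claim follows.

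\head{Claim 3.} $(T_n,T_n')\cd(G,G')$, where $G'$ is an independent copy of $G$.

\smallskip
The two weight vectors are nearly orthogonal: from $|Ea_sa_t|\le1/n$ and (\ref{w}),
\begin{equation}\label{orth}
E\Big(\sum a_ta_t'\Big)^2=\sum_{s,t}(Ea_sa_t)^2\le K/n .
\end{equation}
Fix $u,u'\in\mathbb R$ and set $b=ua+u'a'$. By (\ref{w}) and (\ref{orth}), $\sum b_t^2\cp u^2+u'^2$ and $\max|b_t|\cp0$. As $b$ is independent of the data, Result \ref{cf} applies conditionally on $b$ and gives
\[
E\big(e^{iS(b)}\,\big|\,b\big)\cp e^{-v(u^2+u'^2)/2}.
\]
By bounded convergence, $Ee^{iuS(a)+iu'S(a')}$ has the same limit. Thus $S(a)$ and $S(a')$ converge jointly to independent $N(0,v)$ variables, and Claim 3 follows from Claim 2.

\medskip
To finish, fix $x$ and let $p_n=P_B(T_n\le x)$, $p=P(G\le x)$. Given the data, $T_n$ and $T_n'$ are iid. So by Claim 3,
\[
E(p_n-p)^2=P(T_n\le x,\ T_n'\le x)-2pP(T_n\le x)+p^2\to0 .
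\]
Distribution functions are monotone and that of $G$ is continuous, so convergence on finite grids of points $x$ gives uniform convergence. \done

\subsection{Other choices for $w$}

After Claim 1, the proof used only $EW_t^2=1$, $0<\sigma_n^2=o(n)$ and (\ref{w}). Theorem \ref{main} therefore holds for all weights with these properties that are independent of the data. They need not be exchangeable, and $\sigma_n$ may tend to $0$. An example is $w_t=1+\sigma_n(\eta_t+\eta_{t-1})/\sqrt2$ with $\eta_t$ iid $(0,1)$.

\head{Remark 1.} Like the theorem it reproves, Theorem \ref{main} asserts convergence in probability. We do not treat the almost sure version suggested in Remark 2 of Bhattacharya (2012). The rest of this note deals with the other two bootstrap theorems of that paper, and is not needed for Theorem \ref{main}.

\subsection{Weighted Bootstrap for the LAD estimator}

In (\ref{ar}), replace $EZ_t=0$ by the assumption that the distribution function $F$ of $Z_t$ has $F(0)=1/2$ and a derivative $f(0)>0$ at zero. Let $\tilde\theta_n$ and $\tilde\theta_n^*$ be measurable minimizers of $\sum|X_t-\vartheta X_{t-1}|$ and $\sum w_t|X_t-\vartheta X_{t-1}|$ over $\vartheta$. The next statement corresponds to Theorem 3 of Bhattacharya (2012). We assume $w_t\ge0$ to ensure that the criterion is convex, a property which the proof there also uses. The monotonicity argument in Step 3 is classical; compare Ghosh (1971).

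\begin{thm}
Assume (A1)--(A4) and $w_t\ge0$. Then the conclusions of Theorem \ref{main} hold for $\tilde\theta_n$ and $\tilde\theta_n^*$, with $G\sim N\big(0,(4f(0)^2EX_1^2)^{-1}\big)$.
\end{thm}

\noindent\textbf{Proof} Let $\psi(z)=1-2I(z\le0)$, $v=EX_1^2$ and $c=2f(0)v$. Define $Y_t$, $D_n$, $a_t$ and $S(b)$ as before, now with $\xi_t=X_{t-1}\psi(Z_t)$.

\head{Step 1.} The first two identities in (\ref{id}) still hold. With $\mu=EX_1$,
\[
Y_t=\big[(X_t-\mu)^2-\mathrm{Var}(X_1)\big]+2\mu(X_t-\mu).
\]
The two terms are centred and satisfy the third identity, with factors $\theta^2$ and $\theta$ respectively. Treating them separately gives $|EM_tY_t|\le K\delta$ and $\mathrm{Var}(D_n)\le K/n$ as before. So Result \ref{cf} holds and $D_n\cp v$.

\head{Step 2.} Put $h=\sigma_n/\sqrt n$, which tends to $0$, and
\[
H_n(y)=\frac1{nh}\sum w_tX_{t-1}\psi(Z_t-hyX_{t-1}).
\]
We show that $H_n(y)-H_n(0)\cp-cy$ for fixed $y$. Let
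\begin{align*}
\Delta_t&=X_{t-1}[\psi(Z_t-hyX_{t-1})-\psi(Z_t)],\\
m_t&=h^{-1}E(\Delta_t|\A_{t-1})=-2h^{-1}X_{t-1}[F(hyX_{t-1})-F(0)].
\end{align*}
We have $|F(x)-F(0)|\le K|x|$ for all $x$. By dominated convergence and stationarity, $\Delta_t$ and $m_t+2f(0)yX_{t-1}^2$ tend to $0$ in $L^2$, uniformly in $t$. Now
\[
H_n(y)-H_n(0)=\frac1{nh}\sum w_t(\Delta_t-hm_t)+\frac1n\sum m_t+h\sum a_tm_t .
\]
The first term has orthogonal summands, so its second moment is at most $(1+\sigma_n^{-2})E\Delta_2^2\to0$. The second is $-2f(0)yD_n+o_P(1)$. The third is $O_P(h)$, by the computation in (\ref{R}).

\head{Step 3.} Since $H_n$ is nonincreasing, the convergence in Step 2 is uniform on compact sets. Also $EH_n(0)^2\le(1+k^{-1})v$. Hence, for each $\epsilon>0$,
\[
H_n\big(H_n(0)/c\pm\epsilon\big)=\mp c\epsilon+o_P(1).
\]
But $-nh^2H_n(y)$ is a subgradient of the convex function $y\mapsto\sum w_t|Z_t-hyX_{t-1}|$, which is minimized at $(\tilde\theta_n^*-\theta)/h$. Therefore
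\[
\sqrt n\,\sigma_n^{-1}(\tilde\theta_n^*-\theta)=H_n(0)/c+o_P(1).
\]
The same argument with $w_t=1$ and $h=n^{-1/2}$, where the third term in Step 2 is absent, gives $\sqrt n(\tilde\theta_n-\theta)=c^{-1}n^{-1/2}\sum\xi_t+o_P(1)\cd G$. Divide this expansion by $\sigma_n>\sqrt k$ and subtract, to get
\[
\sqrt n\,\sigma_n^{-1}(\tilde\theta_n^*-\tilde\theta_n)=S(a)/c+o_P(1).
\]
This replaces Claim 2, and the proof ends like that of Theorem \ref{main}. \done

\section{Weighted Bootstrap in the Heteroscedastic AR(1) model}

Now let $X_t=\theta X_{t-1}+Z_t$ for $t\ge1$, where $|\theta|<1$ and $X_0,Z_1,Z_2,\dots$ are independent with bounded fourth moments, $EZ_t=0$ and $EZ_t^2=\tau_t^2$. Stationarity is not assumed. By Minkowski's inequality $EX_t^4$ is bounded, and hence so are $v_t=EX_t^2$ and $\gamma_t=\tau_t^2v_{t-1}$.

\begin{thm}\label{het}
Assume (A1)--(A4), $n^{-1}\sum v_{t-1}\to v>0$ and $n^{-1}\sum\gamma_t\to\gamma>0$. Then the conclusions of Theorem \ref{main} hold for $\hat\theta_n$ and $\hat\theta_n^*$, with $G\sim N(0,\gamma/v^2)$.
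\end{thm}

\noindent\textbf{Proof} Take $\xi_t=X_{t-1}Z_t$ and $Y_t=X_t^2-v_t$. Only the middle identity in (\ref{id}) changes, to $E(\xi_t^2|\A_{t-1})=\gamma_t+\tau_t^2Y_{t-1}$. So Result \ref{cf} holds with $\sum\gamma_tb_t^2$ in place of $v\sum b_t^2$, and Claims 1 and 2 follow as before. For Claim 3 we need
\[
\sum\gamma_ta_ta_t'\cp0\qquad\text{and}\qquad\sum\gamma_ta_t^2\cp\gamma .
\]
The first follows as in (\ref{orth}). For the second, let $\bar\gamma$ be the average of $\gamma_2,\dots,\gamma_n$, and put $d_t=\gamma_t-\bar\gamma$ and $U_t=W_t^2I(|W_t|\le L)$. Exchangeability and $\sum d_t=0$ give
\[
E\Big(\sum d_tU_t\Big)^2=(EU_1^2-EU_1U_2)\sum d_t^2\le KnL^4 .
\]
Thus $E|\sum d_ta_t^2|\le KL^2/\sqrt n+KE[W_1^2I(|W_1|>L)]$. Letting $n\to\infty$ and then $L\to\infty$ shows that $\sum d_ta_t^2\cp0$. Finally $\bar\gamma\sum a_t^2\cp\gamma$ by (\ref{w}). \done

\head{Remark 2.} Suppose that $\tau_t=\tau_1>0$ for odd $t$ and $\tau_t=\tau_2>0$ for even $t$. The recursion $v_t=\theta^2v_{t-1}+\tau_t^2$ shows that $v_t$ tends to $(\tau_1^2+\theta^2\tau_2^2)/(1-\theta^4)$ along odd $t$, and to $(\tau_2^2+\theta^2\tau_1^2)/(1-\theta^4)$ along even $t$. Theorem \ref{het} then applies with
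\[
\frac{\gamma}{v^2}=\frac{1-\theta^2}{1+\theta^2}\cdot
\frac{4\tau_1^2\tau_2^2+2\theta^2(\tau_1^4+\tau_2^4)}{(\tau_1^2+\tau_2^2)^2}.
\]
This is the case treated in the proof of Theorem 6 of Bhattacharya (2012), and the variances agree.

\end{document}
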